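# The exact burn-in of NormalHedge

Claude

*Autonomous unpublished manuscript*

**Abstract.** Freund, Harvey, Portella, Qi and Wang proved a second-order quantile regret bound for NormalHedge.BH that adds a burn-in of $512e^2\log N$ to a curvature-weighted variance $V_T$. They asked whether the burn-in can be removed while keeping this variance. We show that no learner can remove it, and we find the worst-case regret of NormalHedge.BH as $N\to\infty$, including leading constants. Without burn-in, the algorithm's worst-case clock at unit variance is asymptotic to $2\log N/(\log\log N)^2$, and there the algorithm is minimax optimal. The clock jumps to $2\log N$ as the variance passes $(\log N)^{1/2+o(1)}$, and then follows an explicit differential equation. The threshold for the constant $512e^2$ is $4.277\ldots$

## 1 Introduction

NormalHedge (Chaudhuri et al., 2009) competes with all quantiles of a set of $N$ experts at once. Freund et al. (2026) gave a second-order analysis of a variant, NormalHedge.BH, which advances an internal clock $t$ just enough to keep a potential constant. For losses of range 1 and initial clock $t_0=512e^2\log N$, they prove $t_T\le t_0+2V_T$ and deduce

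$$\mathrm{Regret}_\epsilon(T)\le\sqrt{(t_0+2V_T)\big(\log(t_0+2V_T)+2\log(1/\epsilon)\big)}.\tag{1}$$

Here $V_T$ is the cumulative second moment of the instantaneous regrets, weighted by the curvature of the potential. The number of experts enters (1) only through $t_0$, and they leave open whether this dependence can be dropped without changing the variance measure.

Our main contribution is a negative answer that applies to every learner, together with the exact asymptotic worst case of NormalHedge.BH. For $t_0=1$, with $L=\log N$, the worst case is as follows. The function $s$ is given in Theorem 2.

| Variance | Clock | Regret, fixed $\epsilon$ | Regret, $\epsilon=1/N$ |
|---|---|---|---|
| $L^\alpha$, $0\le\alpha<\frac12$ | $\frac{2L}{(1-\alpha)^2\log^2L}$ | $\frac1{1-\alpha}\sqrt{\frac{2L}{\log L}}$ | $\frac{2L}{(1-\alpha)\log L}$ |
| $L^\alpha$, $\frac12<\alpha<1$ | $2L$ | $\sqrt{2L\log L}$ | $2L$ |
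| $uL$, $u>0$ | $s(u)L$ | $\sqrt{s(u)L\log L}$ | $\sqrt{2s(u)}\,L$ |

**Where the burn-in comes from.** An expert with regret $x$ has effective learning rate $x/t$, which can be as large as about $\sqrt{2L/t}$. While this rate can exceed 1, a single loss can advance the clock by far more than it adds to the variance. This period ends at $t=2L$.

**The discretization error.** Freund et al. control finite steps by local self-concordance. We replace that argument with a sharp scalar inequality, and we construct rounds that attain it asymptotically.

**Related work.** Freund (2016) asked for a quantile bound in terms of the variance under the learner's own weights. Marinov and Zimmert (2021) ruled this out, but their argument does not cover curvature weights. The random-walk lower bounds of Negrea et al. (2021) and Freund et al. (2026) do not grow with $N$ at a fixed quantile.

Luo (2026), building on Squint (Koolen and van Erven, 2015), has a bound that is free of $N$. It uses the curvature of a different potential, whose learning rates are capped, so it does not conflict with our results.

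Freund et al. also announce, without proofs, upper and lower bounds of order $\sqrt{(V_T+\log N)\log(1/\epsilon)}$. The first row of our table is of smaller order, so such a lower bound cannot hold at every level of variance.

Our scalar inequality starts from the bound $z-z^2\le\log(1+z)$ of Cesa-Bianchi et al. (2007), in the sharp form used by Fan et al. (2015). Those bounds charge each expert its own squared increment. We need to charge all experts one average, with weights fixed before the round. The Gaussian representation of the potential is noted by Freund et al., and Lemma 13 uses the Pythagorean strategy from balancing games (Spencer, 1977).

## 2 Problem setup

**Symbols and notation.** Logarithms are natural, $L=\log N$, and $[z]_+=\max\{z,0\}$. For a distribution $\mathbf p$, we write $p(I)$ for the mass of a set $I$. Unless stated otherwise, asymptotic notation refers to $N\to\infty$.

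**Learning from expert advice.** There are $N\ge2$ experts. In round $j$ the learner picks a distribution $\mathbf p_j$, and the adversary picks a loss vector $\boldsymbol\ell_j$ whose entries differ by at most 1. The regret vector starts at $\mathbf x_0=\mathbf 0$ and moves by

$$\mathbf r_j=\mathbf x_j-\mathbf x_{j-1}=\langle\mathbf p_j,\boldsymbol\ell_j\rangle\mathbf 1-\boldsymbol\ell_j .$$

Equivalently, the adversary picks any $\mathbf r_j$ orthogonal to $\mathbf p_j$ whose entries differ by at most 1. For $\epsilon\in[1/N,1]$, $\mathrm{Regret}_\epsilon(T)$ is the $\lfloor\epsilon N\rfloor$-th largest coordinate of $\mathbf x_T$. For losses of range $B$, multiply regrets by $B$, and clocks and variances by $B^2$.

**The clock and the curvature variance.** Fix $t_0\ge1$ and put

$$\phi(x,t)=t^{-1/2}e^{x^2/2t},\qquad \Phi(\mathbf x,t)=\sum_i\phi([x_i]_+,t),\qquad \Phi_0=N/\sqrt{t_0}.$$

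The function $\Phi$ is convex in $\mathbf x$ and decreases strictly to 0 in $t$. Along the play of any learner, define

$$t_j=\min\{t\ge t_{j-1}:\Phi(\mathbf x_j,t)\le\Phi_0\},\qquad q_{j,i}\propto\partial_{xx}\phi([x_{j-1,i}]_+,t_{j-1}),\qquad V_T=\sum_{j\le T}\sum_iq_{j,i}r_{j,i}^2 .$$

Whenever the clock moves, $\Phi=\Phi_0$ afterwards. Since each term of $\Phi$ is at most $\Phi_0$, we always have

$$[x_i]_+^2\le t\,\big(2L+\log(t/t_0)\big).\tag{2}$$

For a single round we write $\mathbf r$ for the regret increment, $\Delta t$ for the clock increment, and $v=\sum_iq_ir_i^2\le1$.

**NormalHedge.BH.** This learner plays $p_{j,i}\propto\partial_x\phi([x_{j-1,i}]_+,t_{j-1})$, and plays uniformly if all these weights vanish. By convexity it keeps $\Phi(\mathbf x_j,t_j)=\Phi_0$, so its clock and variance are those of Freund et al.

We call $(\mathbf x,t)$ a *state* if $\Phi(\mathbf x,t)=\Phi_0$. At a state, expert $i$ has *share* $\mu_i=\phi([x_i]_+,t)/\Phi_0$ and *rate* $\theta_i=[x_i]_+/t$. With $\sigma_i=\theta_i^2+1/t$,

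$$\sum_i\mu_i=1,\qquad p_i\propto\mu_i\theta_i,\qquad q_i\propto\mu_i\sigma_i,\qquad t\theta_i^2=2\log(\mu_iN)+\log(t/t_0).\tag{3}$$

In particular, $\sum_i\mu_i\theta_ir_i=0$ in every round.

## 3 The speed of the clock

For small steps, $\Delta t\approx v$. The following informal calculation, which the proofs do not rely on, shows what changes for large steps.

Take one leader with rate $\eta$ and share $\mu$, and let all other experts have rate $\beta\ll\eta$. If $(\beta/\eta)^2\ll\mu\ll\beta/\eta$, the leader carries almost all of $\mathbf q$ and almost none of $\mathbf p$. Give the leader loss 1 and the others loss 0. The others gain share about $\mu\eta$, and the clock must take this amount from the leader. Thus $e^{-\eta-\eta^2\Delta t/2}\approx1-\eta$, or $\Delta t\approx\psi(\eta)$, where

$$\psi(z)=\frac{-2\big(z+\log(1-z)\big)}{z^2}=\int_0^1\frac{2y\,dy}{1-zy}\qquad(z<1).$$

For $\eta\ge1$ the equation has no solution. The clock then has to run long enough to reduce the potential of the slow experts.

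We record some facts for later use. The function $\psi$ is increasing, with $\psi(0)=1$, $\psi(1/2)<2$ and $\psi(1^-)=\infty$. Comparing coefficients in $\psi(z)=\sum_{k\ge0}2z^k/(k+2)$ gives

$$\psi'(z)\ge\tfrac23\psi(z)\qquad(0\le z<1).\tag{4}$$

## 4 Main results

Let $\tau(V)$ and $R_\epsilon(V)$ be the suprema of $t_T$ and $\mathrm{Regret}_\epsilon(T)$ for NormalHedge.BH, over all $T$ and all loss sequences with $V_T<V$.

**Proposition 1 (The clock determines the regret).** *For all $N\ge2$ and $V>0$, we have $\tau=\tau(V)\ge t_0+V$ and*

$$R_\epsilon(V)=\sqrt{2\tau\log\Big(1+\frac{N}{\lfloor\epsilon N\rfloor}\big(\sqrt{\tau/t_0}-1\big)\Big)}.$$

When $\tau/t_0\to\infty$, this is asymptotic to $\sqrt{\tau(\log(\tau/t_0)+2\log(1/\epsilon))}$, uniformly in $\epsilon$. It remains to find $\tau$.

**Theorem 2 (Variance of order $\log N$).** *Suppose that $t_0/L\to a\in[0,\infty)$ and $V/L\to u\in(0,\infty)$. Then $\tau(V)/L\to s$, where $s=s(u)$ is the unique solution of*

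$$\int_{\max\{a,2\}}^{s}\frac{dy}{\psi\big(\sqrt{2/y}\big)}=u .$$

All initial clocks below $2L$ therefore give the same limit. Expanding $\psi$ gives $s=u+\frac43\sqrt{2u}+O(\log u)$ as $u\to\infty$.

Let $\eta_*=0.6838\ldots$ solve $\psi(\eta_*)=2$, and let $c_*=2/\eta_*^2=4.277\ldots$

**Corollary 3 (Optimal burn-in constant).** *Run NormalHedge.BH with $t_0=cL$, where $c>0$ is fixed and $N$ is large. If $c>c_*$, then (1) holds for all loss sequences and all $\epsilon$. If $c<c_*$, it fails for some sequence.*

**Theorem 4 (Small variance).** *Let $t_0=1$ and fix $\alpha$. Then*

$$\tau(L^\alpha)\sim\begin{cases}\dfrac{2L}{(1-\alpha)^2\log^2L},&0\le\alpha<\frac12,\\[2ex] 2L,&\frac12<\alpha<1.\end{cases}$$

The next theorem shows that changing the play cannot remove the dependence on $N$.

**Theorem 5 (Lower bound for every learner).** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. Let $m$ be an integer with $4\le m\le L+1$, and put*

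$$t_1=\frac{2(1-2/m)^2L}{\log^2m}.$$

*Let $t_0=o(t_1)$ and $\epsilon\in[1/N,1/3]$, where $m$, $t_0$ and $\epsilon$ may depend on $N$. For large $N$ and every learner, the adversary can force*

$$V_T\le\frac{C_\delta L}{m\log m}+o(1),\qquad t_T\ge(1-\delta)t_1,\qquad \mathrm{Regret}_\epsilon(T)\ge(1-\delta)\sqrt{t_1\big(\log(t_1/t_0)+2\log(1/\epsilon)\big)}.$$

**Corollary 6 (The burn-in cannot be removed).**

1. *Let $t_0=1$ and $0\le\alpha<1/2$. Subject to $V_T<L^\alpha$, every learner has worst-case regret at least $(1-o(1))R_\epsilon(L^\alpha)$, uniformly in $\epsilon\in[1/N,1/3]$. So NormalHedge.BH is asymptotically minimax in this range.*
2. *For fixed $t_0$, every learner can be forced to have $V_T\to0$ and $\mathrm{Regret}_{1/3}(T)\ge(1-o(1))\sqrt{2L/\log L}$.*
3. *If a family of learners satisfies (1) up to a constant factor, even just at $\epsilon=1/\log N$, then $t_0=\Omega(\log N)$.*

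*Proof.* For part 1, take $m=\lceil L^{1-\alpha}\rceil$ in Theorem 5, and compare with Proposition 1 and Theorem 4. For part 2, take $m=\lceil L\rceil$. In both cases let $\delta\to0$ slowly.

For part 3, suppose that $t_0=o(L)$ along a subsequence. Take $\delta=1/2$ and a constant $m$. Theorem 5 gives squared regret at least $L\log L/(4\log^2m)$. For large $N$, (1) bounds it by $O\big(L\log L/(m\log m)\big)$, with an implied constant independent of $m$. This is a contradiction when $m$ is large. ∎

**Sparsity and re-entry.** Freund et al. also define a smaller variance $V_T^{q,\mathrm{ar}}$, which replaces $r_i$ by $[x_i+r_i]_+$ when $x_i\le0$. Our results hold for it too. The lower bounds transfer because $V_T^{q,\mathrm{ar}}\le V_T$. The upper bounds use only $|r_i|\le1$, $\sum_i\mu_i\theta_ir_i=0$, and the fact that the new clipped regret is at most $|[x_i]_++r_i|$. The modified increments have all three properties.

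## 5 Controlling the discretization error

### 5.1 A sharp scalar inequality

For $\theta\neq0$, define

$$G(\theta,r,\Delta)=\frac{2}{\theta^2}\big(e^{\theta r-\theta^2\Delta/2}-1-\theta r\big).$$

This is unchanged when $(\theta,r)$ is replaced by $(-\theta,-r)$. For $\theta r>-1$, taking logarithms shows that

$$G(\theta,r,\Delta)\le0\iff\Delta\ge r^2\psi(-\theta r).\tag{5}$$

**Lemma 7.** *Let $\theta>0$, $0<\rho\le1$, $\theta\rho<1$ and $\Delta\ge\rho^2\psi(\theta\rho)$. With $z=\theta(1-\rho)$,*

$$G(\theta,r,\Delta)\le\begin{cases}r^2-\rho^2,&r\le\rho,\\ \frac{e^z-1}{z}\,(r^2-\rho^2),&\rho<r\le1.\end{cases}$$

*Proof.* Regard $G$ as a function of $r$. It satisfies $G'=2r+\theta G$, so for every $c$,

$$G(r)=e^{\theta(r-c)}G(c)+\int_c^r2y\,e^{\theta(r-y)}\,dy .$$

By (5), $G\le0$ on $[-\rho,\rho]$. Hence $G(r)-r^2$ is nonincreasing on this interval, and is at most $G(-\rho)-\rho^2\le-\rho^2$ there.

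For $r<-\rho$, take $c=-\rho$ to get $G(r)\le\int_r^{-\rho}2|y|\,dy=r^2-\rho^2$.

For $r>\rho$, take $c=\rho$. The factor $2y$ increases and $e^{\theta(r-y)}$ decreases, so Chebyshev's integral inequality gives

$$G(r)\le(r^2-\rho^2)\,\frac{e^{\theta(r-\rho)}-1}{\theta(r-\rho)}.$$

The last factor is increasing in $r$. ∎

**Lemma 8.** *Let $0<\eta<1$ and $0<v\le1$. There is $\lambda\ge1$ such that*

$$G\big(\theta,r,\psi(\eta)v\big)\le\lambda(r^2-v)\qquad\text{for all }0<|\theta|\le\eta,\ |r|\le1.$$

*Proof.* We may assume $\theta>0$. Choose $\rho\in(0,1]$ with $\rho^2\psi(\eta\rho)=\psi(\eta)v$, and put $\lambda=\rho^2/v$ and $z=\eta(1-\rho)\le1$. By (4),

$$\lambda=\frac{\psi(\eta)}{\psi(\eta\rho)}\ge e^{2z/3}\ge e^{z/2+z^2/24}\ge e^{z/2}\,\frac{\sinh(z/2)}{z/2}=\frac{e^z-1}{z},$$

where the ratios equal 1 at $z=0$. Both cases of Lemma 7 now give $G\le\lambda r^2-\rho^2=\lambda(r^2-v)$. ∎

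### 5.2 From exponentials to the normal potential

Let $Z$ be a standard normal variable, and let $C_0=\mathbb E\big[(1+Z^2)e^{|Z|+Z^2/4}\big]<\infty$.

**Lemma 9.** *Consider a round of NormalHedge.BH from a state with $\max_i\theta_i\le\eta$, and put $\zeta=C_0e^{\eta-\sqrt t/4}$. Suppose that $\Delta\ge0$, $\lambda\ge1$ and $\rho\geq0$ satisfy $(1+\zeta)\lambda v\le(1-\zeta)\rho^2$ and*

$$G(\theta,r,\Delta)\le\lambda r^2-\rho^2\qquad\text{for all }0<|\theta|\le\eta+t^{-1/4},\ |r|\le1 .$$

*Then $\Delta t\le\Delta$.*

*Proof.* Let $\Theta_i=\theta_i+Z/\sqrt t$, so that $\mathbb E\Theta_i^2=\sigma_i$. The identity $\phi(x,t)=(2\pi)^{-1/2}\int e^{\theta x-\theta^2t/2}d\theta$ gives

$$\frac{\phi([x_i]_++r_i,\,t+\Delta)}{\phi([x_i]_+,\,t)}=\mathbb E\,e^{\Theta_ir_i-\Theta_i^2\Delta/2}.$$

Since $[x_i+r_i]_+\le|[x_i]_++r_i|$ and $\sum_i\mu_i\theta_ir_i=0$, we obtain

$$\frac{\Phi(\mathbf x+\mathbf r,t+\Delta)}{\Phi_0}-1\le\frac12\sum_i\mu_i\,\mathbb E\big[\Theta_i^2\,G(\Theta_i,r_i,\Delta)\big].\tag{6}$$

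On the event $|Z|\le t^{1/4}$ the hypothesis on $G$ applies. On its complement we use $G(\theta,r,\Delta)\le r^2e^{|\theta|}$, which follows from Taylor's theorem. By Cauchy–Schwarz, $\Theta_i^2\le\sigma_i(1+Z^2)$. Also $|\Theta_i|\le\eta+|Z|$, so

$$\mathbb E\big[\Theta_i^2e^{|\Theta_i|};\ |Z|>t^{1/4}\big]\le\zeta\sigma_i .$$

The expectation in (6) is therefore at most $\sigma_i\big((\lambda+\zeta)r_i^2-(1-\zeta)\rho^2\big)$. As $q_i\propto\mu_i\sigma_i$, the right side of (6) is at most a positive multiple of $(\lambda+\zeta)v-(1-\zeta)\rho^2\le0$. ∎

**Proposition 10 (Speed limits).** *Consider a round of NormalHedge.BH from a state with $\max_i\theta_i\le\eta$.*

- (a) *Always $\Delta t\le2\sqrt t$.*
- (b) *If $\delta>0$, $\eta<1-\delta$, and $t$ is large enough in terms of $\delta$, then $\Delta t\le(1+\delta)\psi(\eta+\delta)\,v$.*
- (c) *If $\eta\le t^{1/4}$ and $t$ exceeds an absolute constant, then $\Delta t\le12h^2(e^h+2\sqrt t)\,v$, where $h=\eta+1$.*

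*Proof.* If $v=0$ nothing moves, so assume $v>0$.

(a) Let $\Delta=2\sqrt t$. By Cauchy–Schwarz, $(x+1)^2/(t+\Delta)\le x^2/t+1/\Delta$. Since $t\ge1$, we also have $1/\Delta\le\log(1+\Delta/t)$. Hence $\phi(x+1,t+\Delta)\le\phi(x,t)$ for all $x\ge0$.

(b) Put $c^2=(1+\zeta)/(1-\zeta)$ and $\eta'=c(\eta+t^{-1/4})$. For large $t$ we have $1\le c^2\le1+\delta$ and $\eta'\le\eta+\delta$. For $|\theta|\le\eta+t^{-1/4}$ and $|r|\le1$, Lemma 8 gives

$$G\big(\theta,r,c^2\psi(\eta')v\big)=c^2\,G\big(c\theta,r/c,\psi(\eta')v\big)\le\lambda r^2-c^2\lambda v .$$

Apply Lemma 9 with $\rho^2=c^2\lambda v$.

(c) For large $t$ we have $\zeta\le1/2$, so the first hypothesis of Lemma 9 holds whenever $3\lambda v\le\rho^2$. It suffices to check the second for $0<\theta\le h$. There are three cases.

- If $12h^2v\le e^{-h}$, take $\lambda=e^h$, $\rho^2=3e^hv$ and $\Delta=2\rho^2$. Then $\theta\rho\le1/2$, so Lemma 7 applies. We get $\Delta t\le6e^hv$.
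- If $e^{-h}<12h^2v\le1$, take $\lambda=1$, $\rho=1/(2h)$ and $\Delta=1$. Lemma 7 covers $r\le\rho$. For $\rho<r\le1$, (5) gives $G\le0\le r^2-\rho^2$. We get $\Delta t\le1\le12h^2e^hv$.
- If $12h^2v>1$, part (a) gives $\Delta t\le24h^2\sqrt t\,v$. ∎

### 5.3 Proof of the upper bounds in Theorems 2 and 4

**Theorem 2.** Here we also allow $u=0$, with $s=\max\{a,2\}$. Fix $S>s$, and choose $s_0>\max\{a,2\}$ so that

$$\int_{s_0}^S\frac{dy}{\psi(\sqrt{2/y})}>u .$$

Suppose the clock reaches $SL$. By Proposition 10(a), its steps up to that point are $O(\sqrt L)$. For $t\in[s_0L,SL]$, (2) bounds all rates by $\sqrt{2L/t}+o(1)$, which stays away from 1. Proposition 10(b) then gives, uniformly in this range,

$$v\ge(1-o(1))\,\frac{\Delta t}{\psi(\sqrt{2L/t})}.$$

Summing over rounds and dividing by $L$ gives a Riemann sum of vanishing mesh for the integral above. Hence $V_T>V$ for large $N$, and so $\limsup\tau(V)/L\le s$.

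**Theorem 4.** The case $a=u=0$ gives $\tau(L^\alpha)\le(2+o(1))L$ for every $\alpha<1$.

Now let $\alpha<1/2$. Fix $\gamma\in(1/2,1-\alpha)$ and put $t_\gamma=2L/(\gamma\log L)^2$. For $t\in[t_\gamma,3L]$, (2) bounds all rates by $(\gamma+o(1))\log L$. So Proposition 10(c) gives $\Delta t\le L^{\gamma+o(1)}v$. Using part (a) for the round that crosses $t_\gamma$,

$$\tau(L^\alpha)\le t_\gamma+2\sqrt{t_\gamma}+L^{\alpha+\gamma+o(1)}=(1+o(1))\,t_\gamma .$$

Finally, let $\gamma\uparrow1-\alpha$. ∎

## 6 Lower bounds for NormalHedge.BH

### 6.1 Slow drift and the proof of Proposition 1

**Lemma 11 (Free motion).** *Let $(\mathbf x,t)$ and $(\mathbf y,t)$ be states with $t>t_0$. The adversary can take NormalHedge.BH from the first to an arbitrarily small neighbourhood of the second, using arbitrarily little variance.*

*Proof.* Play the loss vector $(\mathbf x-\mathbf y)/n$ for $n$ rounds, and let $n\to\infty$ with all else fixed. Each increment is $O(1/n)$, so the total variance is $O(1/n)$.

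While the clock is at most $2t$, the positive regrets are bounded by (2), so $\nabla_{\mathbf x}\Phi$ is uniformly Lipschitz along the play. The first-order change of $\Phi$ vanishes. Hence each round raises $\Phi$ by a factor of at most $1+O(n^{-2})$ before the clock moves. Multiplying the clock by $c\ge1$ divides $\Phi$ by at least $\sqrt c$. So each round multiplies the clock by $1+O(n^{-2})$, and the final clock tends to $t$.

The final regret vector is $\mathbf y+c_n\mathbf 1$ for some scalar $c_n$. Since $t>t_0$, the vector $\mathbf y$ has a positive coordinate. Thus $\Phi(\mathbf y-\delta\mathbf 1,t)<\Phi_0<\Phi(\mathbf y+\delta\mathbf 1,t)$ for every $\delta>0$. By continuity, $c_n\to0$. ∎

For a given loss vector, the outcome $(\Delta t,v)$ depends continuously on the state when $t>t_0$. So if an outcome is possible at one state with clock $t$, the adversary can reproduce it, to any accuracy, from every state with that clock. We call such a drift followed by one round a *move*.

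*Proof of Proposition 1.* A small nonconstant loss vector takes the clock to some $t'>t_0$ at negligible variance. For $t\in[t',t_0+V]$, use the state whose coordinates all equal $\sqrt{t\log(t/t_0)}$, and the loss vector $(\xi,-\xi,0,\ldots,0)$. Then $v=2\xi^2/N$. Taylor's theorem and $\partial_t\phi=-\frac12\partial_{xx}\phi$ give $\Delta t=v+O(\xi^3)$, uniformly in $t$. Repeating this move and letting $\xi\to0$ proves $\tau\ge t_0+V$.

Let $k=\lfloor\epsilon N\rfloor$. If the $k$-th largest regret at a state is $z\ge0$, then

$$k\,e^{z^2/2t}+(N-k)\le N\sqrt{t/t_0}.$$

Solving for $z$ and using $t\le\tau$ gives the upper bound on $R_\epsilon(V)$. Equality holds at the state with $k$ equal positive coordinates and all others zero. The adversary can bring the clock arbitrarily close to $\tau$ and then approach this state by Lemma 11. ∎

### 6.2 A falling leader

**Lemma 12.** *In a round of NormalHedge.BH, $\Delta t\ge\Delta$ holds for every $\Delta\ge0$ such that*

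$$\mu_1\big(e^{\theta_1r_1-\sigma_1\Delta/2}-1-\theta_1r_1\big)\ge\frac\Delta2\max_{i\ne1}\sigma_i.\tag{7}$$

*Proof.* The function $\log\phi([x]_+,t)=[x]_+^2/2t-\frac12\log t$ is jointly convex. Its gradient at $(x_i,t)$ is $(\theta_i,-\sigma_i/2)$. Hence

$$\Phi(\mathbf x+\mathbf r,t+\Delta)\ge\Phi_0\sum_i\mu_ie^{\theta_ir_i-\sigma_i\Delta/2}.$$

Apply $e^z\ge1+z$ to the terms with $i\neq1$, and use $\sum_i\mu_i\theta_ir_i=0$. By (7), the sum is at least 1. ∎

Fix $\delta\in(0,1)$ and $S>2$. Implied constants below may depend on both. For $(1+\delta)t_0\le t\le SL$, consider the state in which

$$\mu_1=\frac1{\sqrt L\,\log L}$$

and the other experts have equal shares. By (3), uniformly in $t$ and for large $N$,

$$t\theta_1^2=2L+O(\log L),\qquad t\theta_2^2=\log(t/t_0)+o(1)\in[\delta/2,\ 2\log L].$$

Both values are positive, so this state exists. Moreover,

$$p_1\le\frac{\mu_1\theta_1}{(1-\mu_1)\theta_2}=O(1/\log L).$$

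Play the loss vector $(1,0,\ldots,0)$, so that $r_1=p_1-1$. With $\eta=\sqrt{2L/t}$, we have

$$\theta_1r_1=-(1+o(1))\eta,\qquad\sigma_1=(1+o(1))\eta^2,\qquad\max_{i\ne1}\sigma_i\le\frac{3\log L}{t},\qquad v\le1.\tag{8}$$

The adversary first brings the clock to at least $(1+\delta)t_0$. By Proposition 1, this needs variance at most $\delta t_0+1$. It then repeats the move just described. We make the drifts accurate enough that their variance errors sum to at most 1, and that each move achieves at least $1-\delta$ times its ideal clock increment.

**Phase 1 ($t\le(2-\delta)L$).** Here $\eta\ge1+\delta/4$. For every $\Delta$, the left side of (7) is at least

$$\mu_1\big(|\theta_1r_1|-1\big)=\Omega(\mu_1\eta)=\Omega\Big(\frac1{\sqrt t\,\log L}\Big).$$

Lemma 12 and (8) give $\Delta t=\Omega(\sqrt t/\log^2L)$. Each move thus raises $\sqrt t$ by $\Omega(1/\log^2L)$. The phase ends after $O(\sqrt L\log^2L)$ moves.

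For $t_0=1$, this proves the lower bound in Theorem 4 when $\alpha>1/2$.

**Phase 2 ($(2-\delta)L\le t\le SL$).** Put $\psi_\delta(\eta)=\psi(\min\{\eta,1-\delta\})$ and $\Delta=(1-\delta)\psi_\delta(\eta)$. Then

$$e^{-\eta-\eta^2\Delta/2}-1+\eta>0 .$$

This is clear for $\eta\ge1$, and follows from (5) for $\eta<1$. The expression is continuous and $\eta$ ranges over a fixed compact interval, so it is bounded below by a positive constant. Since $\max_{i\ne1}\sigma_i/\mu_1\to0$, (7) holds for large $N$.

Each move therefore advances the clock by at least $(1-\delta)^2\psi_\delta(\sqrt{2L/t})$. This quantity is nonincreasing in $t$, so the number of moves is at most one plus the integral of its reciprocal.

*Proof of the lower bound in Theorem 2.* Take $S\in(\max\{a,2\},s)$. The construction reaches clock $SL$ with

$$\frac{V_T}{L}\le\delta a+o(1)+\frac1{(1-\delta)^2}\int_{\max\{a,2\}-\delta}^S\frac{dy}{\psi_\delta(\sqrt{2/y})}.$$

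As $\delta\to0$, the last term tends to $\int_{\max\{a,2\}}^Sdy/\psi(\sqrt{2/y})<u$. So $V_T<V$ for small $\delta$ and large $N$. Let $S\uparrow s$. ∎

*Proof of Corollary 3.* Let $c>c_*$. By (2) and $2L\ge1$, all rates are at most $\sqrt{2L/t_0}=\sqrt{2/c}<\eta_*$. For large $N$, Proposition 10(b) gives $\Delta t\le2v$ in every round, so $t_T\le t_0+2V_T$. Now (1) follows from Proposition 1, using $\lfloor\epsilon N\rfloor\ge\epsilon N/2$ and $t_0\ge4$.

Let $c<c_*$. Then $s(u)>c+2u$ for small $u$. For $c<2$ this holds because $s(u)>2$. For $c\ge2$ it holds because the integrand in Theorem 2 is below $1/2$ just above $c$. By Proposition 1, $R_{1/N}(uL)^2\sim2s(u)L^2$. But (1) would bound this by $(2+o(1))(c+2u)L^2$. ∎

## 7 Proof of Theorem 5: arbitrary learners

An arbitrary learner need not allow free motion. Instead, we raise the regret of experts whose curvature weight is too small to matter.

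### 7.1 Two ways to raise regret

**Lemma 13 (Duel).** *Let $I,J$ be disjoint nonempty sets of experts with regret 0, and let $b\ge1$. Against any learner, the adversary can bring all experts in one of the two sets to regret at least $b$, leaving the regrets outside $I\cup J$ unchanged. At the start of each round, the regrets in $I\cup J$ are below $b$. The variance used is at most $15b^2\max_jq_j(I\cup J)$.*

*Proof.* Each set will have a common regret. Put $\mathbf w=(x_I+3b,\,x_J+3b)$. In each round choose $(r_I,r_J)$ of Euclidean length $1/2$ with $p(I)r_I+p(J)r_J=0$. Choose its sign so that its inner product with $\mathbf w$ is nonnegative, and give all other experts increment 0. Stop when $\max\{x_I,x_J\}\ge b$.

The quantity $\|\mathbf w\|^2$ starts at $18b^2$ and grows by at least $1/4$ per round. Until the duel stops, both coordinates of $\mathbf w$ lie in $(\sqrt2b,4b)$. Indeed, a step of length $1/2$ keeps them positive, and if both are below $4b$ then $\|\mathbf w\|^2\ge18b^2$ forces both above $\sqrt2b$.

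So $\|\mathbf w\|^2<32b^2$ before the last round, and there are at most $56b^2+1$ rounds. Each costs variance at most $q(I\cup J)/4$. ∎

**Lemma 14 (Thinning).** *Given $m^d$ experts, the adversary can raise the regret of one of them by at least $(1-2/m)d$ against any learner. This uses variance at most $2d/m$ and leaves the regrets of experts outside the given set unchanged.*

*Proof.* Split the current set $E$ into $m$ equal blocks. For a block $E'$, let $f=p(E')/p(E)$, with $f=0$ if $p(E)=0$. By averaging, some block has $f+q(E')\le2/m$.

Play $r_i=1-f$ on this block, $r_i=-f$ on $E\setminus E'$, and $r_i=0$ elsewhere. This increment is orthogonal to $\mathbf p$ and has range 1. Its variance is at most $q(E')+f^2\le2/m$. Replace $E$ by $E'$, and do this $d$ times in all. ∎

### 7.2 Advancing the clock

Fix $\kappa\in(0,1/4)$, small in terms of $\delta$, and put

$$A=\frac{(1-2/m)L}{\log m},\qquad d=\Big\lfloor\frac{\kappa L}{\log m}\Big\rfloor,\qquad t_2=(1-\kappa)^2t_1 .$$

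We measure progress by $X=\sqrt{2tL}$. The clock $t_2$ corresponds to $X=2(1-\kappa)A$. Note that $t_0<t_2\le2L$ for large $N$.

The adversary repeats the following cycle, and stops after the first round in which the clock reaches $t_2$. Let $t$ be the clock at the start of the cycle.

1. Take two unused sets of $m^d\le N^\kappa$ experts, and run a duel with $b^2=2t\big((1-\kappa)L-\sqrt L\big)$.
2. Apply Lemma 14 to the winning set.

A completed cycle produces an expert with regret at least

$$b+(1-2/m)d=(1-o(1))\big(\sqrt{1-\kappa}\,X+\kappa A\big).$$

If the clock is still below $t_2$, then (2) shows that the new value $X'$ is at least $1-o(1)$ times this regret. Using $1-\sqrt{1-\kappa}\le\kappa/(2-\kappa)$ and $X\le2(1-\kappa)A$, we get

$$X'-X\ge\kappa A-\frac{\kappa X}{2-\kappa}-o(A)\ge\frac{\kappa^2A}{3}.$$

Hence at most $6/\kappa^2+1$ cycles are started. The set $U$ of experts they use has size $O(N^\kappa)$, and all other experts still have regret 0.

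We next bound the variance. The curvature weights satisfy

$$q_i\propto\big(1+[x_i]_+^2/t\big)\,\phi([x_i]_+,t).\tag{9}$$

The ratio of an expert's weight to the weight of an expert with regret 0 does not increase with the clock. At least $N/2$ experts have regret 0, so throughout each duel

$$q(I\cup J)\le\frac{2N^\kappa(1+b^2/t)\,e^{b^2/2t}}{N/2}\le4(1+2L)e^{-\sqrt L}.$$

Since $b\le2L$, the duels use variance $o(1)$. Each thinning uses at most $2d/m$. The total so far is therefore at most $C_\delta L/(m\log m)+o(1)$.

The clock has now reached $(1-\kappa)^2t_1$. Applied to NormalHedge.BH with $t_0=1$ and $m=\lceil L^{1-\alpha}\rceil$, and with $\kappa$ arbitrarily small, this proves the lower bound in Theorem 4 for $\alpha<1/2$.

### 7.3 Converting the clock into regret

Put

$$H=\log(t_2/t_0)+2\log(1/\epsilon),\qquad b^2=(1-\kappa)t_2H .$$

Then $H\to\infty$. Run one last duel with this $b$, between two sets $I,J$ of $\lfloor\epsilon N\rfloor$ experts outside $U$. It ends with $\mathrm{Regret}_\epsilon(T)\ge b$, which gives the claimed regret when $\kappa$ is small. It remains to show that this duel uses variance $o(1)$.

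Consider any round of the duel, and let $t\ge t_2$ be the clock at its start. When the clock first took this value, the total potential was exactly $\Phi_0$, and the regrets in $I\cup J$ were below $b$. At that moment:

- the experts in $I\cup J$ contributed at most $2\epsilon N\phi(b,t_2)=2e^{-\kappa H/2}\Phi_0$;
- the remaining experts outside $U$ contributed at most $\sqrt{t_0/t_2}\,\Phi_0$;
- the experts in $U$ with $[x_i]_+^2\le tL$ contributed at most $|U|\sqrt{N/t}=O(N^{\kappa-1/2})\Phi_0$.

All three contributions are $o(\Phi_0)$. So the experts in $U$ with $[x_i]_+^2>tL$ contributed at least $\Phi_0/2$. They still do at the start of the round in question, because neither their regrets nor the clock have changed. The bound for $I\cup J$ also still holds. By (9),

$$q(I\cup J)\le\frac{(1+H)\cdot2e^{-\kappa H/2}}{L/2}.$$

By Lemma 13 and $t_2\le2L$, the duel uses variance at most $120H(1+H)e^{-\kappa H/2}=o(1)$. This proves Theorem 5. ∎

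## 8 Open problems

1. Theorem 4 places the jump of the clock at $V=(\log N)^{1/2+o(1)}$. We have not determined $\tau(V)$ inside this window.
2. Below the jump, NormalHedge.BH is asymptotically minimax for its own variance measure. For $V=(\log N)^\alpha$ with $1/2<\alpha<1$, its regret exceeds the lower bound of Theorem 5 by a factor of order $\log\log N$. Can another learner avoid the jump?
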